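# Optimal Sample Size Growth of Asymptotically Valid Fixed-Width Stopping Rules for a Class of Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed-width stopping rule samples a stochastic program until it can return a solution that it claims is $\epsilon$-optimal. With inflation factor $1/\sqrt n$, the rules of Bayraksan and Pierre-Louis use at least $\epsilon^{-2}$ observations even on finite-scenario programs, where sampling approximations converge exponentially fast. We determine how far this can be reduced. We consider piecewise-linear Lipschitz costs on finite unions of polytopes, and procedures that see the distribution only through i.i.d. samples. A procedure must be asymptotically valid, as $\epsilon\downarrow0$, for each fixed distribution under which the Lipschitz constant has a finite $p$th moment, $1<p\le\infty$. With linear recourse, the smallest order of expected sample size that can be ensured on all finite-scenario programs is $\epsilon^{-p/(p-1)}$. Thus $\epsilon^{-2}$ is optimal for $p=2$, while $\epsilon^{-1}$ is optimal for bounded Lipschitz constants, even with tied optimal solutions. If nonconvex costs are allowed, the order is $\epsilon^{-\max\{2,p/(p-1)\}}$, and one binary recourse variable suffices for the lower bound. On finite-scenario programs with a unique optimal solution, every rate that tends to infinity is attainable.

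**Key words.** Stochastic programming; stopping rules; asymptotic validity; lower bounds; Shapley–Folkman lemma

## 1 Introduction

Consider the stochastic program

$$z^*=\min_{x\in X}F(x),\qquad F(x)=Ef(x,\tilde\xi),\tag{SP}$$

with optimal set $X^*$ and optimality gap $\mu_x=F(x)-z^*$. Independent and identically distributed (i.i.d.) observations of $\tilde\xi$ give the approximation

$$\min_{x\in X}\bar f_n(x),\qquad \bar f_n(x)=\frac1n\sum_{i=1}^nf(x,\tilde\xi^i).\tag{SP$_n$}$$

Bayraksan and Pierre-Louis [6] study programs with two properties:

(A1) With probability one (w.p.1), all solutions of (SP$_n$) lie in $X^*$ once $n$ is large enough.

(A2) The probability that some solution of (SP$_n$) lies outside $X^*$ is at most $Ce^{-\beta n}$, with $C,\beta>0$.

A main example is a two-stage linear program with finitely many scenarios. Their procedures stop when the width of a confidence interval on the gap, plus an inflation factor $h(n)$, is at most $\epsilon$. They show that the probability of returning an $\epsilon$-optimal solution tends to one as $\epsilon\downarrow0$. For $h(n)=1/\sqrt n$, a unique optimal solution and suitable schedules, they also show that the sample sizes grow like $\epsilon^{-2}$ [6, Propositions 6 and 9].

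This rate comes entirely from the inflation factor, and their validity theorem allows $h$ to decay as fast as we like. However, no finite sample reveals that a distribution has finitely many scenarios. We therefore ask how soon a rule can stop on finite-scenario programs if it must remain asymptotically valid when only a moment condition holds.

Let the cost be piecewise linear in $x$, and let $X$ be a finite union of polytopes. Require validity whenever the Lipschitz constant of the cost has a finite $p$th moment, $1<p\le\infty$. Theorem 1 gives the following answer, which is optimal over all procedures based on i.i.d. sampling.

| Finite-scenario programs on which the rate must hold | Best order of expected sample size |
|---|---|
| All, with linear recourse | $\epsilon^{-p/(p-1)}$ |
| All, with nonconvex Lipschitz costs allowed | $\epsilon^{-\max\{2,\,p/(p-1)\}}$ |
| Those with a unique optimal solution | any rate tending to infinity |

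The first row is the least expected. When two solutions are tied, their estimated costs typically differ by order $n^{-1/2}$, which suggests that $\epsilon^{-2}$ observations are needed. Under linear recourse this reasoning fails, and only the scenarios that have not been observed limit the rate. Integer first-stage variables do not change this. One binary second-stage variable does.

Asymptotic validity for each fixed distribution is the classical criterion for fixed-width rules [8, 11]. Blanchet, Glynn and Yang [7] recently obtained it for simulation output with infinite variance. In stochastic programming, sequential procedures are developed in [5, 6, 17, 18], building on the gap estimators of [4]. These papers analyze particular procedures. Lower bounds over all procedures usually require a guarantee for all distributions at the same $\epsilon$ [9, 16], and the exponent $\max\{2,p/(p-1)\}$ is familiar from that setting. Such bounds do not apply to the guarantee of [6].

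The closest results for a fixed distribution are those of Hinder and Jiang [14] and Hanneke and Xu [13]. The former show that $o(n^{-1/2})$ is the best asymptotic error rate in finite-dimensional stochastic convex optimization with bounded gradients. Their lower bound nests infinitely many hard instances, an idea related to that of Antos and Lugosi [1]. The latter classify the asymptotic rates of empirical risk minimization in binary classification.

We note two differences from this work. First, those lower bounds exhibit distributions on which convergence is slow. Ours force late stopping on programs that satisfy (A1) and (A2). Second, for $p>2$ our procedure stops far sooner than $\epsilon^{-2}$ on every finite-scenario program with linear recourse. This requires a new bound on the optimality gap (Lemma 8).

Several ingredients are borrowed. Perturbation by a rare scenario goes back to Bahadur and Savage [3], and Baire category arguments for testing appear in Dembo and Peres [10]. Lemma 8 uses the extreme-point proof of the Shapley–Folkman lemma (see [2]). It also uses the principle that a small duality gap identifies zero slacks, familiar from finite termination in linear programming [21]. Controlling unseen scenarios through observed frequencies is in the spirit of Good [12].

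The next section states the main theorem, and §3 collects two facts about (SP$_n$). We prove the lower bounds in §4 and give a matching procedure in §5. In §6 we return to the fully sequential procedure of [6], and §7 concludes.

## 2 Models and Stopping Rules

A *model* consists of $X\subset\mathbb R^d$, a Borel set $\Xi$ of possible scenarios in a Euclidean space, and finite Borel functions $f$ and $L$. Unless stated otherwise, we assume:

(M1) $X$ is a nonempty finite union of polytopes. For each $\xi\in\Xi$, the function $f(\cdot,\xi)$ is $L(\xi)$-Lipschitz, and $X$ is a finite union of polytopes on each of which it is affine.

We say that the model has *linear recourse* if, in addition:

(M2) $f(x,\xi)=\max_i\ell_i(x,\xi)$ for finitely many Borel functions $\ell_i$ that are affine in $x$, with gradients satisfying $\|\nabla\ell_i(\xi)\|\le L(\xi)$.

For a two-stage program with a finite-valued linear second stage, the $\ell_i$ correspond to dual basic solutions. Bounded mixed-integer first stages are allowed. Condition (M1) alone also allows integer recourse with a Lipschitz value function.

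A *program* is a model together with a distribution $Q$ on $\Xi$. We write $P_Q$, $E_Q$ and $\mu_x(Q)$ when the distribution needs to be shown. For $1\le p\le\infty$, let $\mathcal Q_p$ contain the distributions with $\|L\|_p<\infty$ and $E|f(x,\tilde\xi)|<\infty$ for all $x\in X$. For $p>1$, set

$$q=\frac p{p-1},\qquad \bar q=\max\{2,q\},\qquad \bar p=\min\{2,p\},$$

with $q=1$ when $p=\infty$.

A *procedure* knows the model, observes an i.i.d. sequence from $Q$, and may use independent randomization. For each $\epsilon\in(0,1)$ it has a stopping time $N(\epsilon)$ and an output $\hat x(\epsilon)\in X$. Here $N(\epsilon)$ counts all observations, whether they generate or assess a solution.

Fix $\alpha\in[0,1)$. The procedure is *valid* on a class of distributions if, for each $Q$ in the class, $N(\epsilon)<\infty$ w.p.1 for all $\epsilon$ and

$$\liminf_{\epsilon\downarrow0}P_Q\big(\mu_{\hat x(\epsilon)}\le\epsilon\big)\ge1-\alpha.\tag{1}$$

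Our lower bounds hold for every $\alpha<1$, and our procedures satisfy (1) with $\alpha=0$.

Given $p$, a family of models and a type of program, call a function $T:(0,1)\to[1,\infty)$ *attainable* if every model in the family has a procedure that is valid on $\mathcal Q_p$ and satisfies $E_QN(\epsilon)=O(T(\epsilon))$, as $\epsilon\downarrow0$, for every program of that type. The implied constant may depend on $Q$.

**Theorem 1** *Let $1<p\le\infty$.*

*(i) For models with linear recourse, $T$ is attainable on finite-scenario programs if and only if $\liminf_{\epsilon\downarrow0}\epsilon^qT(\epsilon)>0$.*

*(ii) For models satisfying (M1), $T$ is attainable on finite-scenario programs if and only if $\liminf_{\epsilon\downarrow0}\epsilon^{\bar q}T(\epsilon)>0$.*

*(iii) For either family, $T$ is attainable on finite-scenario programs with a unique optimal solution if and only if $T(\epsilon)\to\infty$ as $\epsilon\downarrow0$.*

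The proof is completed in §5.4.

## 3 Convergence of the Sampling Approximation

Let $x_n^*$ be the lexicographically smallest solution of (SP$_n$), and let $D$ be the diameter of $X$. The first lemma follows the arguments of [15, 19].

**Lemma 2** *Suppose $Q$ has finite support. Then (A1) and (A2) hold, and $x_n^*$ lies in a finite set $V$ that depends on neither $n$ nor the sample. If $X^*=\{x^*\}$, there are $\gamma,\beta,C>0$ such that, with probability at least $1-Ce^{-\beta n}$,*

$$\bar f_n(x)-\bar f_n(x^*)\ge\gamma\|x-x^*\|\quad\text{for all }x\in X.\tag{2}$$

**Proof.** Write $X$ as a finite union of polytopes, called cells, on which all scenario costs are affine. Let $V$ be the set of their vertices. Every minimizer of $\bar f_n$ is a convex combination of minimizing vertices of one cell, so $x_n^*\in V$. Likewise, $V$ meets $X^*$.

If $V\subseteq X^*$, then $X^*=X$ and the remaining claims are trivial. Otherwise, let $g$ be the smallest positive gap in $V$. By Hoeffding's inequality, $\max_V|\bar f_n-F|\le g/4$ with probability at least $1-Ce^{-\beta n}$. On this event all minimizing vertices are optimal, and so are their convex combinations within a cell. This gives (A2), and the Borel–Cantelli lemma gives (A1).

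If $X^*=\{x^*\}$, then on the same event (2) holds on $V$ with $\gamma=g/(2D)$. It extends to each cell because its left side is affine there and its right side is convex. ■

For general $Q\in\mathcal Q_p$ with $p>1$, define

$$A_n=\frac1n\Big(\sum_{i=1}^nL(\tilde\xi^i)^2\Big)^{1/2},\qquad \Delta_n(\delta)=\sup_{\|x-y\|\le\delta}\big|(\bar f_n-F)(x)-(\bar f_n-F)(y)\big|,$$

where $x,y\in X$. The Euclidean norm is at most the $\bar p$-norm, so Jensen's inequality gives

$$EA_n\le\|L\|_{\bar p}\,n^{-1/\bar q}.\tag{3}$$

The next lemma is a standard localization argument.

**Lemma 3** *Let $Q\in\mathcal Q_p$ with $p>1$. There is a finite function $\psi$, with $\psi(\delta)\to0$ as $\delta\downarrow0$, such that $E\Delta_n(\delta)\le\psi(\delta)n^{-1/\bar q}$. Along one i.i.d. sequence,*

$$n^{1/\bar q}\sup_{m\ge n}\mu_{x_m^*}\to0\quad\text{in probability.}$$

**Proof.** Let $e_i$ be independent random signs. Given the sample, the process $n^{-1}\sum_ie_if(x,\tilde\xi^i)$ is sub-Gaussian for the semimetric $A_n\|x-y\|$. Symmetrization and Dudley's inequality [20, Lemma 2.3.1 and Corollary 2.2.8] yield

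$$E\Delta_n(\delta)\le C_0\,EA_n\int_0^\delta\sqrt{\ln\Pi(u)}\,du.$$

Here $C_0$ is universal and $\Pi(u)\le(1+2D/u)^d$ is the packing number of $X$. With (3), this proves the first claim.

The variable $\Delta_m(\delta)$ is a seminorm of a sample mean, so it is a reverse submartingale in $m$. Doob's inequality gives, for $b>0$,

$$P\Big(\sup_{m\ge n}\Delta_m(\delta)>bn^{-1/\bar q}\Big)\le\psi(\delta)/b.\tag{4}$$

If $\operatorname{dist}(x_m^*,X^*)\le\delta$, then $\mu_{x_m^*}\le\Delta_m(\delta)$. Taking $\delta=D$ shows that $\sup_{m\ge n}\mu_{x_m^*}\to0$ in probability. By compactness, the same holds for $\sup_{m\ge n}\operatorname{dist}(x_m^*,X^*)$. We may therefore apply (4) with any $\delta>0$, and then let $\delta\downarrow0$. ■

## 4 Lower Bounds on the Sample Sizes

Given a procedure, call $Q$ *slow of order $a$* if there is $c\in(0,1)$ such that

$$P_Q\big(N(\epsilon)>c\epsilon^{-a}\big)\ge c\quad\text{for all }\epsilon<c.$$

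This implies $E_QN(\epsilon)\ge c^2\epsilon^{-a}$ for all $\epsilon<c$. If $Q$ is not slow of order $a$, then for every $c\in(0,1)$ there are $\epsilon$ and $t$ with

$$\epsilon<c,\qquad t=\lfloor c\epsilon^{-a}\rfloor,\qquad P_Q(N(\epsilon)>t)<c.\tag{5}$$

### 4.1 From Early Stopping to Loss of Coverage

Let $d_t(Q,Q')$ be the total variation distance between the laws of $t$ observations from $Q$ and from $Q'$. Let $[\xi]$ denote the point mass at $\xi$. Note that $d_t(Q,(1-\delta)Q+\delta[\xi])\le t\delta$.

**Lemma 4** *Suppose the sets of $\epsilon$-optimal solutions under $Q_1,\dots,Q_J$ are pairwise disjoint. For any $Q_0$ and integer $t\ge0$, there is $j\in\{1,\dots,J\}$ with*

$$P_{Q_j}\big(N(\epsilon)\le t,\ \mu_{\hat x(\epsilon)}(Q_j)>\epsilon\big)\ge1-P_{Q_0}(N(\epsilon)>t)-\frac1J-d_t(Q_0,Q_j).$$

**Proof.** For some $j$, the $Q_0$-probability of stopping by time $t$ with output in the $j$th set is at most $1/J$. The event on the left depends only on the first $t$ observations and the randomization. Passing from $Q_0$ to $Q_j$ changes its probability by at most $d_t(Q_0,Q_j)$. ■

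The alternatives in Lemma 4 will depend on $\epsilon$, so the lemma alone does not contradict (1). The next lemma produces one fixed distribution on which coverage fails.

Let $W$ be a finite Borel function with $W(\xi)\ge\max\{1,\sup_x|f(x,\xi)|\}$. Let $\mathcal D_W$ contain the distributions with $\int W\,dQ<\infty$, and set

$$\rho(Q,Q')=\int W\,d|Q-Q'|.$$

This metric space is complete, because $Q\mapsto W\,dQ$ maps it isometrically onto a closed set of finite measures. Call $Q$ *$\eta$-bad* if, for some $\epsilon<\eta$,

$$P_Q\big(N(\epsilon)<\infty,\ \mu_{\hat x(\epsilon)}(Q)>\epsilon\big)>1-\eta.$$

**Lemma 5** *Let $\mathcal F\subseteq\mathcal D_W$ be nonempty. Suppose that for every $Q\in\mathcal F$ and all small $\eta>0$ there is an $\eta$-bad $Q'\in\mathcal F$ with $\rho(Q,Q')<\eta$. Then some $Q\in\mathcal D_W$ satisfies*

$$\liminf_{\epsilon\downarrow0}P_Q\big(N(\epsilon)<\infty,\ \mu_{\hat x(\epsilon)}\le\epsilon\big)=0.$$

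**Proof.** We first show that the set $U_\eta$ of $\eta$-bad distributions is open. If $Q\in U_\eta$, there are $\epsilon<\eta$, $t<\infty$ and $\zeta>0$ with

$$P_Q\big(N(\epsilon)\le t,\ \mu_{\hat x(\epsilon)}(Q)>\epsilon+\zeta\big)>1-\eta+\zeta.$$

Replacing $Q$ by $Q'$ changes the probability of this event by at most $t\rho(Q,Q')$. It changes every gap by at most $2\rho(Q,Q')$. Hence $Q'\in U_\eta$ whenever $\rho(Q,Q')<\zeta/(t+2)$.

The sets $U_\eta$ increase with $\eta$. By hypothesis, each $U_{1/i}$ therefore meets the closure of $\mathcal F$ in a dense, relatively open set. Baire's theorem gives a distribution in all of them. ■

### 4.2 Linear Recourse

Let $X=[0,1]$ and $\xi=(\lambda,I)$, where $\lambda\ge0$ and $I=[b,b']\subseteq[0,1]$. Define $L(\xi)=\lambda$ and

$$f(x,\xi)=\lambda\operatorname{dist}(x,I)=\min\{\lambda y:\ y\ge b-x,\ y\ge x-b',\ y\ge0\}.\tag{6}$$

This model satisfies (M1) and (M2). Let $\mathcal F_0$ contain the finitely supported distributions whose intervals $I$ have an intersection of positive length.

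**Theorem 6** *Consider the model (6).*

*(i) Let $1<p\le\infty$. For every procedure valid on $\mathcal Q_p$, some $Q\in\mathcal F_0$ is slow of order $q$.*

*(ii) No procedure is valid on $\mathcal Q_1$.*

*(iii) Let $Q=[(1,\{0\})]$, whose unique optimal solution is $0$. Every procedure valid on $\mathcal Q_\infty$ has $E_QN(\epsilon)\to\infty$ as $\epsilon\downarrow0$.*

**Proof.** (i) For $p<\infty$, take $W=1+\lambda^p$. For $p=\infty$, restrict $\Xi$ and $\mathcal F_0$ to $\lambda\le1$ and take $W=1$. In both cases $\mathcal D_W\subseteq\mathcal Q_p$. Suppose no member of $\mathcal F_0$ is slow of order $q$. We verify the hypothesis of Lemma 5, which then contradicts validity.

Fix $Q\in\mathcal F_0$, $\eta\in(0,1)$ and an integer $J>3/\eta$. Inside the common interval of $Q$, choose closed intervals $I_1,\dots,I_J$ of positive length whose mutual distances are at least $2w$, for some $w>0$. If $p<\infty$, choose $B$ with $(2/w)^pB^{1-p}\le\eta/2$. If $p=\infty$, set $B=2/w$.

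For small $c$, take $\epsilon$ and $t$ from (5) with $a=q$. Set $\delta=B\epsilon^q$ and

$$\lambda=\frac{2\epsilon}{w\delta},\qquad Q_j=(1-\delta)Q+\delta[(\lambda,I_j)].\tag{7}$$

If $p=\infty$, then $\lambda=1$. Each $Q_j$ belongs to $\mathcal F_0$ and has optimal value zero. Its gap is at least $(2\epsilon/w)\operatorname{dist}(x,I_j)$. Thus its $\epsilon$-optimal solutions lie within $w/2$ of $I_j$, and these sets are disjoint.

Since $d_t(Q,Q_j)\le t\delta\le cB$, Lemma 4 gives a $j$ with error probability at least $1-c-1/J-cB$. This $Q_j$ is $\eta$-bad when $c$ is small. For $p<\infty$, the identity $q(p-1)=p$ gives

$$\rho(Q,Q_j)\le\delta\Big(1+\int W\,dQ\Big)+\delta\lambda^p,\qquad \delta\lambda^p=(2/w)^pB^{1-p}\le\eta/2.$$

For $p=\infty$, we have $\rho(Q,Q_j)\le2\delta$. In both cases $\rho(Q,Q_j)<\eta$ when $c$ is small.

(ii) Suppose a valid procedure exists. Take $W=1+\lambda$, and choose $Q,\eta,J,I_j,w$ as above. Fix $\epsilon<\eta$ with $2\epsilon/w<\eta/2$. Finite stopping gives $t$ with $P_Q(N(\epsilon)>t)<\eta/3$. Now use (7) with $\delta$ so small that $t\delta<\eta/3$ and $\delta(1+\int W\,dQ)<\eta/2$. Since $\delta\lambda=2\epsilon/w$, some $Q_j$ is $\eta$-bad and within $\eta$ of $Q$. Lemma 5 gives a contradiction.

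(iii) Suppose $E_QN(\epsilon_i)\le C$ along some $\epsilon_i\downarrow0$. Choose $t$, $J$ and $\delta$ with $C/t+1/J+t\delta<1-\alpha$. For $1\le j\le J$, set $Q_j=(1-\delta)Q+\delta[(2/\delta,\{j/J\})]$. Then $\mu_x(Q_j)\ge|x-j/J|$, so Lemma 4 applies for all large $i$. One index $j$ recurs infinitely often, and (1) fails for that $Q_j$. ■

The proof of (i) also applies to any nonempty relatively open subset of $\mathcal F_0$ (with $\lambda\le1$ when $p=\infty$). The slow programs are therefore dense in that family.

### 4.3 Integer Recourse

We now allow the penalty in (6) to be replaced by a fixed fee $u\ge0$. With $\xi=(\lambda,I,u)$ and $L(\xi)=\lambda$, let

$$\begin{aligned}f(x,\xi)&=\min\{\lambda\operatorname{dist}(x,I),\,u\}\\&=\min\{\lambda y+uv:\ y+v\ge b-x,\ y+v\ge x-b',\ y\ge0,\ v\in\{0,1\}\}.\end{aligned}\tag{8}$$

This model satisfies (M1).

**Theorem 7** *Consider the model (8).*

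*(i) If a procedure is valid on all distributions with $\lambda=1$ and $u\le1$, then some finite-scenario program is slow of order $2$.*

*(ii) If a procedure is valid on all distributions with $Eu^2<\infty$, then some finite-scenario program with a unique optimal solution is slow of order $2$.*

**Proof.** (i) Restrict $\Xi$ to $\lambda=1$ and $u\le1$, and take $W=1$. Let $\mathcal F$ contain the finitely supported distributions whose optimal set has nonempty interior. Suppose none is slow of order $2$, and fix $Q\in\mathcal F$, $\eta\in(0,1)$ and $J>3/\eta$.

Choose closed intervals $I_1,\dots,I_J$ of positive length in the optimal set of $Q$, with mutual distances at least $2w>0$. Put $\xi_j=(1,I_j,w)$, $\delta=\eta/4$ and

$$Q_0=(1-\delta)Q+\frac\delta J\sum_{j=1}^J[\xi_j].$$

At each $x$, at most one of the costs $f(x,\xi_j)$ is below $w$. The optimal set of $Q_0$ is therefore $\bigcup_jI_j$, and $Q_0\in\mathcal F$.

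Apply (5) to $Q_0$ with $a=2$, and set

$$\theta=2\epsilon/w,\qquad Q_j=(1-\theta)Q_0+\theta[\xi_j].$$

The optimal set of $Q_j$ is $I_j$, so $Q_j\in\mathcal F$. Its gap is at least $\theta\min\{\operatorname{dist}(x,I_j),w\}$, so the $\epsilon$-optimal sets are disjoint.

The scenario $\xi_j$ already has mass at least $\delta/J$ under $Q_0$. Hence the $\chi^2$ divergence of $Q_j$ from $Q_0$ is at most $\theta^2J/\delta$, and so is the Kullback–Leibler divergence. By Pinsker's inequality,

$$d_t(Q_0,Q_j)\le\Big(\frac{t\theta^2J}{2\delta}\Big)^{1/2}\le\Big(\frac{2cJ}{\delta w^2}\Big)^{1/2}.$$

For small $c$, Lemma 4 shows that some $Q_j$ is $\eta$-bad, while $\rho(Q,Q_j)\le2\delta+2\theta<\eta$. Lemma 5 contradicts validity.

(ii) Take $W=1+u^2$. Let $\mathcal F$ contain the finitely supported distributions with a unique optimal solution, and suppose none is slow of order $2$. Fix $Q\in\mathcal F$, $\eta\in(0,1)$ and $J>3/\eta$. Apply (5) to $Q$ with $a=2$, and set $B=18/\eta$, $\delta=B\epsilon^2$ and $u=3\epsilon/\delta$.

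By continuity, there are distinct points $x_1,\dots,x_J$ with $\mu_{x_j}(Q)\le\epsilon$. Choose $\lambda$ so large that $\delta\lambda>E_QL$ and the intervals $\{|x-x_j|<u/\lambda\}$ are disjoint. Let $Q_j=(1-\delta)Q+\delta[(\lambda,\{x_j\},u)]$. Up to a constant, its objective is

$$(1-\delta)\mu_x(Q)+\min\{\delta\lambda|x-x_j|,\,3\epsilon\}.$$

This is at most $\epsilon$ at $x_j$, strictly larger elsewhere in the $j$th interval, and at least $3\epsilon$ outside it. Thus $Q_j\in\mathcal F$, and the $\epsilon$-optimal sets are disjoint. Finally, $d_t(Q,Q_j)\le cB$ and $\rho(Q,Q_j)\le\delta(1+\int W\,dQ)+9/B$. For small $c$, Lemmas 4 and 5 give a contradiction as before. ■

Part (i) inserts many scenarios while keeping the alternatives tied, and then changes only their probabilities. Nonconvexity lets this step be repeated indefinitely.

In part (ii), every distribution satisfies $E\sup_xf(x,\tilde\xi)^2<\infty$, the moment assumption of [4], but $L$ need not be integrable. If validity is required on that class, the order $\epsilon^{-2}$ in [6, Propositions 6 and 9] cannot be improved even under unique optimality.

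## 5 Sequential Procedure with Certificates

### 5.1 Description

The procedure, denoted CSP, uses two independent streams of observations, as in [6]. It stops early if the second stream shows that the candidate is a sharp minimizer. Under linear recourse it can also stop if the sample contains neither a rare scenario nor a small positive slack.

To define the slacks, write each polytope $Y$ that makes up $X$ as $\{x:\varphi(x)\ge0,\ \varphi\in\Phi_Y\}$, where $\Phi_Y$ is a finite set of affine functions. Under (M2), let $\sigma(x,\xi)$ be the smallest positive number among

$$1,\qquad \varphi(x)\ \ \Big(\varphi\in\bigcup_Y\Phi_Y\Big),\qquad f(x,\xi)-\ell_i(x,\xi)\ \ (\text{all }i).$$

**CSP:**

*Input:* $p\in(1,\infty]$, $\epsilon\in(0,1)$, and a function $n_0(\epsilon)\ge1$ that tends to infinity as $\epsilon\downarrow0$.

*Output:* A candidate solution $\hat x(\epsilon)$.

0. (Initialization) Let $k_1,k_2,k_3$ be the smallest integers $k\ge1$ for which $2^k$ is at least $n_0(\epsilon)$, $\epsilon^{-q}$ and $\epsilon^{-\bar q}$, respectively. Set $k=1$.

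1. (Generate a candidate) Extend both streams to $n=2^k$ observations. Compute $\hat x_k=x_n^*$ from the first stream.

2. (Test the candidate) Using the second stream, stop and output $\hat x_k$ if one of the following holds:

   (a) $k\ge k_1$, and $\bar f_n(x)-\bar f_n(\hat x_k)\ge\|x-\hat x_k\|/k$ for all $x\in X$.

   (b) The model has linear recourse, $p>2$, $k=k_2$, and every observed scenario $\xi$ occurs at least $n^{3/4}$ times and satisfies $\sigma(\hat x_k,\xi)\ge n^{-1/4}$.

   (c) $k=k_3$.

3. (Continue) Set $k=k+1$ and go to 1.

If CSP stops at iteration $K(\epsilon)$, it uses $N(\epsilon)=2^{K(\epsilon)+1}$ observations.

### 5.2 A Bound on the Optimality Gap

The next lemma justifies test (b). Once the gap is small relative to the probabilities and slacks of a set of scenarios, those scenarios contribute nothing to it. The essential point is that one constant $\kappa$ works for all sets of scenarios.

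**Lemma 8** *Assume (M1) and (M2). Let $Q\in\mathcal Q_1$ be concentrated on countably many scenarios $\xi_s$, with probabilities $\pi_s>0$. There are $\kappa>0$ and a nondecreasing function $\omega\ge0$, with $\omega(t)\to0$ as $t\downarrow0$, such that the following holds. If $x\in X$ and a nonempty set $S$ satisfy*

$$\mu_x<\kappa\,\pi_s\,\sigma(x,\xi_s)\quad\text{for all }s\in S,\tag{9}$$

*then*

$$\mu_x\le\omega(\mu_x)\sum_{s\notin S}\pi_sL(\xi_s).\tag{10}$$

**Proof.** Fix one of the polytopes $Y$ that meets $X^*$, and fix $x^*\in Y\cap X^*$. Formula (M2) extends $F$ to a finite convex function on $\mathbb R^d$.

Let $\Lambda_s$ be the simplex of probability vectors on the indices $i$ with $\ell_i(x^*,\xi_s)=f(x^*,\xi_s)$. The set $\Lambda=\prod_s\Lambda_s$ is convex and compact in the product topology. Since $\sum_s\pi_sL(\xi_s)<\infty$, the affine map

$$g(\tau)=\sum_s\pi_s\sum_i\tau_{si}\nabla\ell_i(\xi_s)$$

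is continuous on $\Lambda$. By dominated convergence, the support function of $g(\Lambda)$ is the directional derivative of $F$ at $x^*$. Hence $g(\Lambda)=\partial F(x^*)$. Optimality of $x^*$ on $Y$ gives multipliers $\nu_\varphi\ge0$ with $\nu_\varphi\varphi(x^*)=0$ and

$$g_0:=\sum_{\varphi\in\Phi_Y}\nu_\varphi\nabla\varphi\in g(\Lambda).$$

By the Krein–Milman theorem, the nonempty compact convex set $\{\tau\in\Lambda:g(\tau)=g_0\}$ has an extreme point $\tau$. We claim that $\tau_s$ is a unit vector for all but at most $d$ scenarios. Otherwise, take $d+1$ exceptional scenarios, and in each take two indices $i,i'$ of positive weight. The $d+1$ vectors $\pi_s(\nabla\ell_i(\xi_s)-\nabla\ell_{i'}(\xi_s))$ are linearly dependent. Shifting weight within these pairs according to the dependence, by a small amount of either sign, preserves $g(\tau)$. This contradicts extremality.

The positive numbers among the $\tau_{si}$ and $\nu_\varphi$ thus take only finitely many values. Let $\kappa_Y>0$ be the smallest. Define

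$$R_s(x)=\sum_i\tau_{si}\big(f(x,\xi_s)-\ell_i(x,\xi_s)\big).$$

The weights are supported on pieces that are active at $x^*$, so

$$\sum_s\pi_s\sum_i\tau_{si}\ell_i(x,\xi_s)=z^*+g_0^\top(x-x^*)=z^*+\sum_{\varphi\in\Phi_Y}\nu_\varphi\varphi(x).$$

Subtracting this from $F(x)$ gives

$$\mu_x=\sum_{\varphi\in\Phi_Y}\nu_\varphi\varphi(x)+\sum_s\pi_sR_s(x).\tag{11}$$

All terms in (11) are nonnegative on $Y$. In particular, each $R_s$ vanishes on $Y\cap X^*$. Since $R_s$ is $2L(\xi_s)$-Lipschitz,

$$R_s(x)\le2L(\xi_s)\operatorname{dist}(x,Y\cap X^*).$$

Now let $x\in Y$ satisfy (9) with $\kappa\le\kappa_Y$. A nonzero term $\nu_\varphi\varphi(x)$ would be at least $\kappa\sigma(x,\xi_s)>\mu_x$ for any $s\in S$. A nonzero term $\pi_sR_s(x)$ with $s\in S$ would be at least $\kappa\pi_s\sigma(x,\xi_s)>\mu_x$. Both are impossible by (11). Therefore

$$\mu_x\le2\operatorname{dist}(x,Y\cap X^*)\sum_{s\notin S}\pi_sL(\xi_s).$$

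Finally, choose $\kappa>0$ below every $\kappa_Y$ and below the minimum gap on every polytope that misses $X^*$. Since $\pi_s\sigma\le1$, condition (9) excludes those polytopes. Set

$$\omega(t)=2\max_{Y:\,Y\cap X^*\ne\emptyset}\ \sup\{\operatorname{dist}(x,Y\cap X^*):x\in Y,\ \mu_x\le t\}.$$

Then (10) holds, and $\omega(t)\to0$ as $t\downarrow0$ by compactness. ■

### 5.3 Asymptotic Validity and Finite Stopping

**Theorem 9** *Assume (M1), and let $1<p\le\infty$. CSP always satisfies $N(\epsilon)\le4\epsilon^{-\bar q}$. For every $Q\in\mathcal Q_p$,*

$$\lim_{\epsilon\downarrow0}P\big(\mu_{\hat x(\epsilon)}\le\epsilon\big)=1.$$

**Proof.** The sample size bound follows from (c). We regard both streams as infinite, so that every test is defined whether or not CSP has stopped earlier. It suffices to show, for each test, that the probability of accepting a candidate with gap above $\epsilon$ tends to zero.

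For test (c), this follows from Lemma 3, since $n^{-1/\bar q}\le\epsilon$ at $n=2^{k_3}$.

For test (a), fix $x^*\in X^*$ and condition on a candidate $\hat x_k\notin X^*$. The variable

$$Z=\frac{f(x^*,\tilde\xi)-f(\hat x_k,\tilde\xi)}{\|x^*-\hat x_k\|}$$

has negative mean and satisfies $|Z|\le L$. Acceptance requires its sample mean $\bar Z$ to be at least $1/k$. Symmetrization gives $E|\bar Z-EZ|\le2EA_n$. By Markov's inequality and (3), the probability that (a) ever accepts a suboptimal candidate is at most

$$2\|L\|_{\bar p}\sum_{k\ge k_1}k\,2^{-k/\bar q}.$$

This tends to zero because $k_1\to\infty$.

For test (b), we have $p>2$ and $\bar q=2$. Write $n=2^{k_2}$ and $\hat\mu=\mu_{\hat x_{k_2}}$, and let $\mathcal E$ be the event that (b) holds. Suppose first that $Q$ has a nonatomic part. With probability tending to one, the sample contains a draw from that part. Such a value occurs only once, w.p.1, so $P(\mathcal E)\to0$.

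Otherwise Lemma 8 applies. Let $\hat\pi_s$ be the empirical frequencies in the second stream. Define

$$S_n=\{s:\pi_s>\tfrac12n^{-1/4}\},\qquad M_n=\sum_{s\notin S_n}\pi_s,$$

and let

$$\mathcal G=\big\{|\hat\pi_s-\pi_s|<\tfrac12n^{-1/4}\text{ for all }s\big\}\cap\big\{\hat\mu<\tfrac12\kappa n^{-1/2}\big\}.$$

By Chebyshev's inequality, the first event in $\mathcal G$ fails with probability at most $\sum_s4\pi_sn^{-1/2}=4n^{-1/2}$. Together with Lemma 3, this gives $P(\mathcal G)\to1$.

On $\mathcal E\cap\mathcal G$, every observed scenario has $\hat\pi_s\ge n^{-1/4}$ and so lies in $S_n$. Every scenario in $S_n$ is also observed. The observed set is therefore exactly $S_n$, which has two consequences. First,

$$P(\mathcal E\cap\mathcal G)\le(1-M_n)^n\le e^{-nM_n}.\tag{12}$$

Second, (9) holds on this event with $x=\hat x_{k_2}$ and $S=S_n$. By (10), Hölder's inequality and $n^{-1/q}\le\epsilon$,

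$$\hat\mu\le\omega(\hat\mu)\|L\|_pM_n^{1/q}\le\omega(\hat\mu)\|L\|_p(nM_n)^{1/q}\epsilon.\tag{13}$$

Fix $B>0$. Using (12) when $nM_n>B$ and (13) otherwise, we obtain

$$P(\mathcal E,\ \hat\mu>\epsilon)\le P(\mathcal G^c)+e^{-B}+P\big(\omega(\hat\mu)\|L\|_pB^{1/q}>1\big).$$

The first and third terms tend to zero as $\epsilon\downarrow0$. Letting $B\to\infty$ completes the proof. ■

### 5.4 Rate of Increase of $N(\epsilon)$

**Proposition 10** *Assume (M1), let $1<p\le\infty$, and let $Q$ have finite support. As $\epsilon\downarrow0$, CSP satisfies:*

*(i) $EN(\epsilon)\le4\epsilon^{-q}+o(1)$ if the model has linear recourse;*

*(ii) $EN(\epsilon)\le4n_0(\epsilon)+o(1)$ if the optimal solution is unique.*

**Proof.** (i) For $p\le2$, use Theorem 9. Let $p>2$. By Lemma 2, the candidates lie in a finite set, so $\sigma(\hat x_k,\xi_s)$ is bounded away from zero. By Hoeffding's inequality, all frequencies $\hat\pi_s$ are at least $\pi_s/2$ outside an event of probability at most $Ce^{-\beta n}$. For small $\epsilon$, test (b) can fail only on that event. Hence

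$$EN(\epsilon)\le4\epsilon^{-q}+4C\epsilon^{-2}\exp(-\beta\epsilon^{-q}).$$

(ii) If $k\ge\max\{k_1,1/\gamma\}$ and (2) holds for both streams, then test (a) is satisfied. For small $\epsilon$, it follows that

$$EN(\epsilon)\le2^{k_1+1}+\sum_{k\ge k_1}2^{k+1}P(K(\epsilon)>k)\le4n_0(\epsilon)+2C\sum_{k\ge k_1}2^{k+1}e^{-\beta2^k}.$$

The last sum tends to zero. ■

**Proof of Theorem 1.** Sufficiency in (i) is Proposition 10(i), and in (ii) it is the sample size bound of Theorem 9. In (iii) it is Proposition 10(ii) with $n_0=T$. Theorem 9 gives validity in each case. Necessity in (i) follows from Theorem 6(i), in (ii) from Theorems 6(i) and 7(i), and in (iii) from Theorem 6(iii). ■

Two remarks on the scope of these results are needed. First, like the guarantee in [6], Theorem 9 is not uniform in $Q$, and at the faster rates it cannot be. For $f(x,\xi)=\xi x$ on $[0,1]$ with $\xi=\pm1$, apply Lemma 4 to the means $0$ and $\pm3\epsilon$. It shows that uniform coverage at a level above $1/2$ costs order $\epsilon^{-2}$ observations at mean zero.

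Second, test (b) is likely to pass only when $n$ is large relative to the inverse scenario probabilities and slacks. CSP establishes the optimal rates, and we make no claim about its efficiency at moderate $\epsilon$.

## 6 Implications for the Fully Sequential Procedure

We now consider the fully sequential procedure (FSP) of [6]. We use the same strictly increasing schedule $\{n_k\}$ for both streams and always augment the samples.

At iteration $k$, the first stream gives $\hat x_k=x_{n_k}^*$. The second is split at random into a fixed number $r$ of equal batches, each of size at least two. In a batch with sampled solution $y$, one computes the sample mean and variance of $f(\hat x_k,\tilde\xi)-f(y,\tilde\xi)$. Let $G_k$ and $s_k^2$ be their averages over the batches. FSP stops when

$$G_k+t_ks_k/\sqrt{n_k}+h(n_k)\le\epsilon.$$

Here the $t_k\ge0$ are bounded Student quantiles, and $h$ is positive, nonincreasing and tends to zero.

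The choice of $h$ had little effect in the experiments of [6]. The next result shows that it decides whether validity extends beyond (A1).

**Proposition 11** *Let $1<p\le2$. The above FSP is valid on $\mathcal Q_p$ for every model satisfying (M1) if and only if*

$$\liminf_{k\to\infty}n_k^{1/q}h(n_k)>0.\tag{14}$$

*If $h(n)=n^{-1/q}$ and $n_{k+1}/n_k$ is bounded, then $\epsilon^qN(\epsilon)$ is bounded in probability as $\epsilon\downarrow0$, for every $Q\in\mathcal Q_p$.*

**Proof.** Each batch mean is at most $\mu_{\hat x_k}$ plus the value of $\Delta_{n_k/r}(D)$ for that batch. Also, $t_ks_k/\sqrt{n_k}$ is at most a constant times $A_{n_k}$. By (3) and Lemma 3, the variables $n_k^{1/q}(G_k+t_ks_k/\sqrt{n_k})$ are bounded in probability. This proves finite stopping and the last claim.

Under (14), stopping requires $n_k\ge c\epsilon^{-q}$ for some $c>0$. Lemma 3 then gives (1) with $\alpha=0$.

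If (14) fails, choose $k_i$ with $n_{k_i}^{1/q}h(n_{k_i})\to0$, and set $\epsilon_i=h(n_{k_i})$. Consider the model (6) and any $Q\in\mathcal F_0$. With probability tending to one, the first stream and every batch at iteration $k_i$ contain all scenarios. All sampled solutions then have zero cost in every scenario, so $G_{k_i}=s_{k_i}=0$. On this event $N(\epsilon_i)\le2n_{k_i}=o(\epsilon_i^{-q})$. No member of $\mathcal F_0$ is slow of order $q$, and Theorem 6(i) rules out validity. ■

Thus $h(n)=1/\sqrt n$ has the smallest order that gives validity on $\mathcal Q_2$. It does not suffice on $\mathcal Q_p$ for any $p<2$. Our last result shows that FSP also matches Theorem 7(ii).

**Proposition 12** *In place of (M1), assume that $X$ is compact, $f(\cdot,\xi)$ is continuous, and $E\sup_xf(x,\tilde\xi)^2<\infty$. Run FSP with $r=1$, $n_k=2^k$, $h(n)=1/\sqrt n$ and tolerance $\epsilon/2$. Then it stops w.p.1, and $P(\mu_{\hat x(\epsilon)}\le\epsilon)\to1$ as $\epsilon\downarrow0$.*

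**Proof.** The uniform law of large numbers gives $\operatorname{dist}(\hat x_k,X^*)\to0$ and $G_k\to0$, w.p.1. The $s_k$ are bounded w.p.1, so the procedure stops.

Let $v(x)=\min_{y\in X^*}E(f(x,\tilde\xi)-f(y,\tilde\xi))^2$. This function is continuous and vanishes on $X^*$, so $Ev(\hat x_k)\to0$.

Stopping at iteration $k$ requires $n_k\ge4/\epsilon^2$. It also requires $\bar f_{n_k}(\hat x_k)-\bar f_{n_k}(y)\le\epsilon/2$ in the second stream, for every $y\in X^*$. Conditioning on $\hat x_k$ and applying Chebyshev's inequality gives

$$P(\mu_{\hat x(\epsilon)}>\epsilon)\le\sum_{k:\,n_k\ge4/\epsilon^2}\frac{4Ev(\hat x_k)}{n_k\epsilon^2}\le2\sup_{k:\,n_k\ge4/\epsilon^2}Ev(\hat x_k)\to0.\quad■$$

By Proposition 11, this version of FSP has $\epsilon^2N(\epsilon)$ bounded in probability on every finite-scenario program satisfying (M1).

## 7 Conclusions

We determined the optimal growth of sample sizes on piecewise-linear finite-scenario programs, over all procedures that remain asymptotically valid under a $p$th moment condition on the Lipschitz constant. When $p=2$ and ties are allowed, the order $\epsilon^{-2}$ of the rules in [6] cannot be improved. With higher moments, it can be improved to exactly $\epsilon^{-p/(p-1)}$ under linear recourse, but in general not under integer recourse. Under unique optimality, any rate tending to infinity is attainable. If validity is instead required whenever the costs have a square-integrable envelope, order $\epsilon^{-2}$ is needed even then.

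It remains open whether the rate $\epsilon^{-p/(p-1)}$ extends to all convex programs satisfying (A1) and (A2), including those with infinitely many scenarios. It would also be useful to replace test (b) by one that can pass before individual scenarios are observed repeatedly.
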